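# Bilinear Matrix Inequalities of Low Noncommutative Rank: Branching Directions and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Branch and Bound (BB) algorithm for a Bilinear Matrix Inequality (BMI) over a compact, full-dimensional set described by a Linear Matrix Inequality (LMI). The algorithm branches on linear forms computed from the data. The least number of forms that must be fixed to make the constraint function matrix convex is shown to be the noncommutative rank $\rho$ of the bilinear coefficients, which can be far smaller than the dimension of either group of variables. When a violation $\epsilon$ of the BMI is allowed, the algorithm stops after $O(\epsilon^{-\rho})$ iterations. A second choice of forms needs no rank assumption. Its iteration count is at most five times the least number of convex pieces that enclose the graph of the bilinear term, at a tolerance smaller by a factor polynomial in the dimensions. The exponent $\rho$ is the exact order of that number for every BMI. In the worst case it cannot be lowered by any BB method that convexifies the bilinear term or, under the Strong Exponential Time Hypothesis, by any algorithm polynomial in the input length.

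## 1 Introduction

We study the following problem in the variable $z=(x,y)\in R^{N_1}\times R^{N_2}=R^N$:

$$\gamma^*=\min_z\ \langle c,z\rangle\ : \tag{1}$$

$$F(z)=A(z)+Q(z)\preceq 0,\qquad Q(z)=\sum_{i=1}^{N_1}\sum_{j=1}^{N_2}x_iy_jF_{ij}, \tag{2}$$

$$z\in K=\{z:\ G(z)\preceq 0\}. \tag{3}$$

Here $A$ and $G$ are affine with symmetric values, the $F_{ij}$ are symmetric $m\times m$ matrices, and $Q\ne0$. We assume throughout that $K$ is compact with nonempty interior. Bounds on the variables are included in (3), which may couple $x$ and $y$. We write $Q(u,v)$ for the symmetric bilinear map with $Q(z,z)=Q(z)$, and put

$$\Lambda=\max\{\|Q(u,v)\|:\ u,v\in K-K\},$$

where $\|\cdot\|$ is the spectral norm.

Early BB methods for BMIs subdivide the space of all variables [8], and their bounds were strengthened in [6]. Decomposition methods [3, 22] use the fact that (2) is an LMI once one group of variables is fixed. The closest work to ours is that of Tuan and Apkarian [21]. Following [17], they call $\min\{N_1,N_2\}$ the nonconvex rank and branch on the smaller group. They prove that their LMI relaxation is exact at the vertices of a rectangle [21, Theorem 1] and deduce finite termination, without an iteration bound [21, Theorem 2]. The number of complicating variables can be lowered to the vertex cover number of the graph of products [9], but that number depends on the coordinates. For a single quadratic objective with $k$ negative eigenvalues over a polytope, Vavasis [23] obtained the order $\epsilon^{-k/2}$. Moment relaxations [11] converge at a polynomial rate [13], and finitely under regularity conditions [14], but they lift all the variables.

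These results leave open which directions a BB method should divide, and how finely. We answer this in terms of two quantities. The first is algebraic. Write the entries of $Q$ as $x'B_ly$, $l=1,\dots,m^2$, and set

$$\rho=\min\{\operatorname{codim}U+\operatorname{codim}V:\ x'B_ly=0\ \text{ for all } x\in U,\ y\in V \text{ and all } l\}, \tag{4}$$

where $U\subset R^{N_1}$ and $V\subset R^{N_2}$ are subspaces. This is the *noncommutative rank* of the span of the $B_l$ [5]. It is at most the vertex cover number, hence at most $\min\{N_1,N_2\}$, and it can equal 2 when both are arbitrarily large.

The second quantity is geometric. Let $\nu(\epsilon)$ be the least number of convex subsets of

$$\{(z,W):\ z\in K,\ \|W-Q(z)\|\le\epsilon\} \tag{5}$$

that cover the graph $\{(z,Q(z)):z\in K\}$. Any method that convexifies the bilinear term to accuracy $\epsilon$ on all of $K$ uses at least $\nu(\epsilon)$ cells, whatever their shape.

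For $0<\epsilon\le\Lambda$, our algorithm either proves infeasibility or finds $z\in K$ with $F(z)\preceq\epsilon I$ and $\langle c,z\rangle\le\gamma^*$. Depending on the choice of directions, it takes at most

$$\left(\frac{2\rho(\rho+1)\Lambda}{\epsilon}\right)^{\rho}\qquad\text{or}\qquad 5\,\nu\!\left(\frac{\epsilon}{2^{14}N^8\sqrt m}\right) \tag{6}$$

iterations. The first bound does not involve the dimensions. The second also applies when the data are only close to low rank. We further show that $\nu(\epsilon)$ has exact order $\epsilon^{-\rho}$ for every BMI. A particular objective may of course allow early pruning, so our lower bounds for solving the problem, as opposed to enclosing the graph, are worst-case bounds.

Section 2 constructs the relaxations and the directions. Section 3 contains the algorithm and its analysis, including strict inequalities. Section 4 treats feasibility problems and proves the worst-case lower bounds. Section 5 gives examples.

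## 2 LMI enclosures of the bilinear term

We use two published facts.

**(F1)** [5, 16] There are an integer $r\ge1$ and real $r\times r$ matrices $Z_l$ such that $\sum_lB_l\otimes Z_l$ has rank $r\rho$. For rational data, subspaces attaining (4) can be computed in deterministic polynomial time.

**(F2)** [1] If a compact set $C$ spans $R^d$, then $O(d^2\log(d+1))$ linear optimizations over $C$ produce a basis contained in $C$ in which all points of $C$ have coordinates in $[-2,2]$.

We first show that $\rho$ is the least number of complicating linear forms. A similar splitting of subspaces is used for alternating forms in [2].

**Proposition 1** *The least codimension of a subspace $\mathcal W\subset R^N$ on some translate of which $F$ is matrix convex is $\rho$. It is attained by a subspace on which $Q$ vanishes.*

**Proof** If $U,V$ attain (4), then $Q$ vanishes on $U\times V$, so $F$ is affine on every translate of this subspace.

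Conversely, convexity on a translate of $\mathcal W$ means that $Q\succeq0$ on $\mathcal W$. Let $U$ be the projection of $\mathcal W$ onto the $x$-space and let $V=\{v:(0,v)\in\mathcal W\}$. For $(x,y)\in\mathcal W$ and $v\in V$, the matrix $Q((x,y))+\tau Q((x,v))$ is positive semidefinite for all real $\tau$. Hence $Q((x,v))=0$, and $U,V$ are admissible in (4). Since $\dim\mathcal W=\dim U+\dim V$, we get $\operatorname{codim}\mathcal W\ge\rho$. □

Now take any decomposition

$$Q(z)=\sum_{i=1}^k\xi_i(z)L_i(z), \tag{7}$$

where the $\xi_i$ are linear forms and the $L_i$ are linear maps with symmetric values. For a rectangle $M=[p,q]\subset R^k$ with $p<q$, let $K_M=\{z\in K:\xi(z)\in M\}$. Let $\widehat G_M(\tau,v)$ be the block diagonal matrix with blocks

$$G(v)+(\tau-1)G(0),\qquad \tau p_j-\xi_j(v),\qquad \xi_j(v)-\tau q_j\quad(j=1,\dots,k).$$

It is linear in $(\tau,v)$, and $K_M=\{z:\widehat G_M(1,z)\preceq0\}$. As in [21], which extends the reformulation-linearization technique [20] to LMIs, we multiply this constraint by the bound factors. Replacing $\xi_i(z)z$ by a new variable $w_i\in R^N$ gives the LMIs

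$$\widehat G_M(\xi_i(z)-p_i,\ w_i-p_iz)\preceq0,\qquad \widehat G_M(q_i-\xi_i(z),\ q_iz-w_i)\preceq0,\qquad i=1,\dots,k. \tag{8}$$

**Proposition 2** *If $z\in K_M$, then (8) holds with $w_i=\xi_i(z)z$. Conversely, every solution of (8) satisfies $z\in K_M$ and*

$$w_i-\xi_i(z)z\in\mu_i\,(K_M-K_M),\qquad \mu_i=\frac{(\xi_i(z)-p_i)(q_i-\xi_i(z))}{q_i-p_i}\le\frac{q_i-p_i}{4}. \tag{9}$$

**Proof** The first claim follows from linearity of $\widehat G_M$. Adding the two inequalities in (8) gives $z\in K_M$. Thus $\alpha=\xi_i(z)-p_i$ and $\beta=q_i-\xi_i(z)$ are nonnegative.

Since $K$ is nonempty and bounded, $\widehat G_M(0,v)\preceq0$ forces $v=0$. This proves (9) when $\alpha\beta=0$. Otherwise $w_i-p_iz=\alpha z^+$ and $q_iz-w_i=\beta z^-$ with $z^\pm\in K_M$. Then $z=(\alpha z^++\beta z^-)/(\alpha+\beta)$, and

$$w_i-\xi_i(z)z=\alpha(z^+-z)=\frac{\alpha\beta}{\alpha+\beta}(z^+-z^-).\qquad\square$$

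For $\xi_i=x_i$, the case $\mu_i=0$ is the vertex exactness of [21, Theorem 1].

An *$\epsilon$-frame* consists of a decomposition (7), a rectangle $M_0\supset\xi(K)$ and lengths $h_1,\dots,h_k>0$ with the following property. Whenever $M\subset M_0$ has $q_i-p_i\le h_i$ for all $i$, every solution of (8) satisfies

$$\Big\|Q(z)-\sum_iL_i(w_i)\Big\|\le\epsilon. \tag{10}$$

Halving the $i$th side of $M_0$ until its pieces have length at most $h_i$ defines a grid. The number of its cells is the *size* of the frame. A side of length $s_i$ contributes a factor at most $\max\{1,2s_i/h_i\}$.

We allow an affine change of the variable $z$ before the frame is chosen. The affine terms it creates in $Q$ are moved into $A$, so $Q$ remains a homogeneous quadratic map. The set (5) and the graph undergo the same invertible affine map, so $\nu$ is unchanged.

Apply (F2) to $\{1\}\times K$ and send the resulting points of $K$ to $0,e_1,\dots,e_N$. Then $K\subset[-2,2]^N$, and $K$ contains the ball of radius $1/(2N)$ centered at $(1,\dots,1)/(2N)$. After a translation and a dilation,

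$$\{\|z\|\le1\}\subset K\subset\{\|z\|\le R\},\qquad R=6N^{3/2}. \tag{11}$$

The next two propositions use these coordinates. Write the entries of $Q$ as $z'S_lz$ with $S_l$ symmetric. For $P\succ0$ with eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$, define

$$E(P)=\sum_l\operatorname{Trace}(PS_lPS_l)=\sum_{i,j}\lambda_i\lambda_j\|Q(u_i,u_j)\|_F^2. \tag{12}$$

A cover by few convex sets, however they are oriented, yields one matrix $P$ with large determinant and small $E(P)$. The first step of the proof is a midpoint argument of the kind used in [18].

**Proposition 3** *If $\nu(\epsilon)<\infty$, there is a matrix $\bar P$ with*

$$0\prec\bar P\preceq I,\qquad \det\bar P\ge\frac1{4\nu(\epsilon)^2},\qquad \sqrt{E(\bar P)}\le16N^3\sqrt m\,\epsilon .$$

**Proof** Consider the centered Gaussian measure with covariance $I/(2N)$. By Markov's inequality and (11), $K$ has measure at least $1/2$. So some member of an optimal cover projects onto a convex set in $z$-space whose closure $C$ has measure at least $1/(2\nu(\epsilon))$. In particular $C$ has interior points.

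Apply (5) to two points of this member and to their midpoint. The identity

$$\tfrac12\big(Q(z)+Q(\tilde z)\big)-Q\big(\tfrac12(z+\tilde z)\big)=\tfrac14Q(z-\tilde z)$$

gives $\|Q\|\le8\epsilon$ on $C-C$. This set is convex and symmetric, and $Q(u,v)=Q(\frac{u+v}2)-Q(\frac{u-v}2)$. Hence $\|Q(u,v)\|\le16\epsilon$ for $u,v\in C-C$.

By John's theorem, $C-C$ contains a centered ellipsoid whose dilation by $\sqrt N$ contains $C-C$. Let $\tau_iu_i$ be its semi-axes, with the $u_i$ orthonormal. The width of $C$ along $u_i$ is at most $\sqrt N\tau_i$. The Gaussian coordinates along the $u_i$ are independent, with densities at most $\sqrt N$. Thus the measure of $C$ is at most $\prod_i\sigma_i$, where $\sigma_i=\min\{1,N\tau_i\}$.

The matrix $\bar P=\sum_i\sigma_i^2u_iu_i'$ therefore has the first two properties. Moreover $\sigma_i\sigma_j\|Q(u_i,u_j)\|_F\le16N^2\sqrt m\,\epsilon$ for all $i,j$, which gives the third. □

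To find a comparable matrix without knowing the cover, fix $\eta>0$ and put

$$\phi(P)=\operatorname{Trace}P-\log\det P-N\ \ge0,\qquad f(P)=\phi(P)+\frac{E(P)}{2\eta^2}.$$

The stationarity condition $P^{-1}=I+\eta^{-2}\sum_lS_lPS_l$ is the matrix equation of [10], which was used in [12] to compute noncommutative ranks. We solve it approximately by a regularized form of operator scaling [7]. Set

$$\theta=\min\{1,\eta/\sqrt{E(I)}\},\qquad \Delta=1+N\log(1/\theta),\qquad \kappa=1/(4N\Delta).$$

Start from $T=\sqrt\theta\,I$ and repeat

$$H=T'T+\eta^{-2}\sum_l(T'S_lT)^2;\qquad\text{stop if }\|H-I\|\le\kappa;\qquad\text{otherwise } T\leftarrow TH^{-1/4}. \tag{13}$$

**Proposition 4** *Iteration (13) stops after at most $96N^2\Delta^3$ updates. The final matrix $P=TT'$ satisfies $E(P)\le2N\eta^2$, and $f(P)\le f(\bar P)+1$ for every $\bar P\succ0$.*

**Proof** Let $X$ be symmetric with eigenvalues $\chi_i$, and let $\psi(\tau)=f(Te^{\tau X}T')$. In an orthonormal eigenbasis of $X$,

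$$\psi(\tau)=\text{const}-\tau\sum_i\chi_i+\sum_ic_ie^{\tau\chi_i}+\frac12\sum_{i,j}c_{ij}e^{\tau(\chi_i+\chi_j)}.$$

Here $c_i=(T'T)_{ii}$ and $c_{ij}=\eta^{-2}\sum_l\big((T'S_lT)_{ij}\big)^2$ are nonnegative, and $c_i+\sum_jc_{ij}=H_{ii}$. So $\psi$ is convex, with derivative $\operatorname{Trace}((H-I)X)$ at $0$. The inequality $2e^{s+t}\le e^{2s}+e^{2t}$ also gives

$$\psi(1)-\psi(0)\le\tfrac12\operatorname{Trace}\big(H(e^{2X}-I)\big)-\operatorname{Trace}X .$$

An update corresponds to $e^{2X}=H^{-1}$, for which the right side is $-\phi(H)/2$. If $\|H-I\|>\kappa$, then $\phi(H)\ge\kappa-\log(1+\kappa)\ge\kappa^2/3$. Initially $f\le\Delta$, and always $f\ge0$. There are therefore at most $6\Delta/\kappa^2=96N^2\Delta^3$ updates.

At termination, $E(P)/\eta^2\le\operatorname{Trace}H\le2N$. For the last claim we may assume $f(\bar P)\le f(P)\le\Delta$. Since $\lambda-\log\lambda\ge|\log\lambda|$, every eigenvalue $\lambda$ of $P$ or $\bar P$ has $|\log\lambda|\le\Delta+1\le2\Delta$. Hence $\bar P=Te^XT'$ with $\|X\|\le4\Delta$. Convexity of $\psi$ yields $f(\bar P)\ge f(P)-4N\kappa\Delta=f(P)-1$. □

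These propositions combine into our first theorem.

**Theorem 1** *Let $0<\epsilon\le\Lambda$.*

*(i) There is an $\epsilon$-frame with $\rho$ forms and size at most $(2\rho(\rho+1)\Lambda/\epsilon)^\rho$. It is obtained from subspaces attaining (4) and $O(\rho^2\log(\rho+1))$ linear optimizations over $K$.*

*(ii) There is an $\epsilon$-frame of size at most $5\,\nu(\epsilon/(2^{14}N^8\sqrt m))$. It is obtained from the normalization (11) and one run of (13) with $\eta=\epsilon/(864N^{9/2})$.*

*(iii) Every $\epsilon$-frame has size at least $\nu(\epsilon)$. Moreover $\nu(\epsilon)\ge c_0\epsilon^{-\rho}$, where $c_0>0$ depends only on $Q$ and $K$.*

**Proof** (i) Take $\rho$ forms whose common kernel is the subspace $U\times V$ of Proposition 1, and put $D=K-K$. Apply (F2) to $\xi(D)$ and change the basis of forms accordingly. We obtain $v^1,\dots,v^\rho\in D$ with $\xi_i(v^j)=\delta_{ij}$ and $|\xi_i|\le2$ on $D$.

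The vector $\pi z=z-\sum_i\xi_i(z)v^i$ lies in the kernel, so $Q(\pi z)=0$ and

$$Q(z)=Q(z-\pi z,\ z+\pi z)=\sum_i\xi_i(z)L_i(z),\qquad L_i(z)=Q(v^i,z+\pi z).$$

For $v\in D$ we have $v+\pi v\in2(\rho+1)D$, hence $\|L_i(v)\|\le2(\rho+1)\Lambda$. By (9), the error in (10) is at most $\rho(\rho+1)\Lambda h/2$ when all sides are at most $h$. Choose $h_i=2\epsilon/(\rho(\rho+1)\Lambda)$. The smallest rectangle containing $\xi(K)$ has sides at most 2, which gives the stated size.

(ii) Let $P$ be the output of (13), with eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$. Put

$$\xi_i(z)=\langle u_i,z\rangle,\quad L_i(z)=Q(u_i,z),\quad M_0=[-R,R]^N,\quad \sigma_i=\min\{1,2\sqrt{\lambda_i}\},\quad h_i=4R\sigma_i .$$

By (9), the Cauchy–Schwarz inequality and (12), the error in (10) is at most

$$\frac14\sum_{i,j}h_ih_j\|Q(u_i,u_j)\|\le16R^2N\sqrt{E(P)}\le24R^2N^{3/2}\eta=\epsilon .$$

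So this is an $\epsilon$-frame, of size at most $\prod_i\sigma_i^{-1}$. Since $-2\log\sigma_i\le\lambda_i-\log\lambda_i-1$, its size is at most $e^{f(P)/2}$.

Let $\bar P$ be given by Proposition 3 at the tolerance $\bar\epsilon=\eta/(16N^3\sqrt m)$. The number $\nu(\bar\epsilon)$ is finite by (i) and the first claim of (iii), whose proof below is independent of (ii). Then $f(\bar P)\le\log(4\nu(\bar\epsilon)^2)+1/2$. By Proposition 4, the size is at most $2e^{3/4}\nu(\bar\epsilon)<5\nu(\bar\epsilon)$. Finally, $\bar\epsilon\ge\epsilon/(2^{14}N^8\sqrt m)$ and $\nu$ is nonincreasing.

(iii) For each cell of the grid, the points $(z,\sum_iL_i(w_i))$ subject to (8) form a convex subset of (5). By Proposition 2 these sets cover the graph. This proves the first claim.

For the second, (F1) shows that for generic $Z_l$ both $\sum_lB_l\otimes Z_l$ and $\sum_lB_l'\otimes Z_l$ have rank at least $r\rho$. Up to a common congruence,

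$$S_l=\frac12\begin{bmatrix}0&B_l\\B_l'&0\end{bmatrix}.$$

So we can fix $Z_l$ such that $\mathbf S=\sum_lS_l\otimes Z_l$ has rank at least $s=2r\rho$. With $\bar P$ from Proposition 3 and $T=\bar P^{1/2}$,

$$\mathbf S=(T^{-1}\otimes I)\Big(\sum_lTS_lT\otimes Z_l\Big)(T^{-1}\otimes I).$$

The middle factor has norm at most $C_1\epsilon$, with $C_1$ independent of $\epsilon$. All singular values of $T^{-1}\otimes I$ are at least 1, and their product is $(\det\bar P)^{-r/2}$. Taking exterior powers of order $s$, we get

$$0<\|\wedge^s\mathbf S\|\le(\det\bar P)^{-r}(C_1\epsilon)^{s}\le\big(2\nu(\epsilon)\,(C_1\epsilon)^\rho\big)^{2r}.$$

This proves the lower bound. □

Thus $\nu(\epsilon)=\Theta(\epsilon^{-\rho})$ for every BMI. Part (ii) says more. At every tolerance, one computable rectangular grid is as economical as any cover by convex sets, up to the factor 5 and a polynomial change of tolerance.

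## 3 The BB algorithm

Fix an $\epsilon$-frame.

**Bounding**

For $M\subset M_0$, consider the LMI problem

$$LB(M)\qquad \beta(M)=\min_{z,w}\ \langle c,z\rangle\ :\quad (8),\quad A(z)+\sum_iL_i(w_i)\preceq0. \tag{14}$$

By Proposition 2 its feasible set is compact, and $\beta(M)$ is a lower bound for (1)–(3) on $K_M$. If (14) is feasible, let $z(M)$ be the $z$-part of an optimal solution.

**Branching**

The sides of a rectangle are measured in the units supplied by the frame.

**Subdivision rule.** *Bisect $M=[p,q]$ in a coordinate $i$ that maximizes $(q_i-p_i)/h_i$.*

**Algorithm**

*Initialization.* Let the list of rectangles consist of $M_0$.

*Step 1.* Solve (14) for each new rectangle, and remove those for which it is infeasible. If the list is empty, report infeasibility and stop.

*Step 2.* Select a rectangle $M$ of the list with least $\beta(M)$. If $F(z(M))\preceq\epsilon I$, return $z(M)$ and stop.

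*Step 3.* Replace $M$ by the two halves given by the subdivision rule, and go to Step 1.

Each iteration solves at most two LMI problems, of size polynomial in that of (1)–(3).

**Theorem 2** *Let $0<\epsilon\le\Lambda$. The algorithm either proves that (2)–(3) is infeasible, or returns $z\in K$ with*

$$F(z)\preceq\epsilon I,\qquad\langle c,z\rangle\le\gamma^*.$$

*(i) With the frame of Theorem 1(i), it branches on $\rho$ linear forms and takes at most $(2\rho(\rho+1)\Lambda/\epsilon)^\rho$ iterations.*

*(ii) With the frame of Theorem 1(ii), it takes at most $5\,\nu(\epsilon/(2^{14}N^8\sqrt m))$ iterations.*

**Proof** Every feasible point belongs to $K_M$ for some $M$ in the list. So a report of infeasibility is correct, and the rectangle selected in Step 2 has $\beta(M)\le\gamma^*$.

If all sides of the selected rectangle satisfy $q_i-p_i\le h_i$, then (10) and (14) give $F(z(M))\preceq\epsilon I$, and the algorithm stops. Hence only sides longer than $h_i$ are ever bisected, and every rectangle generated is a union of cells of the grid. After $j$ subdivisions, the listed and removed rectangles partition $M_0$ into $j+1$ such unions. Thus $j+1$ is at most the size of the frame, and Theorem 1 gives both bounds. □

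In [21] the BMI is strict and an exactly feasible point is sought. Let $\gamma^\circ$ be the infimum of (1) subject to $F(z)\prec0$ and (3), and put

$$\gamma(s)=\min\{\langle c,z\rangle:\ z\in K,\ F(z)\preceq sI\}.$$

Section 5.3 shows that the algorithm of [21] need not stop when $\gamma^\circ\neq\gamma^*$.

**Corollary 1** *Suppose $\gamma^\circ=\gamma^*<\infty$. For every $\epsilon>0$, finitely many runs of the algorithm give $z\in K$ with $F(z)\prec0$, together with a lower bound certifying $\langle c,z\rangle\le\gamma^\circ+\epsilon$. If also $|\gamma(s)-\gamma^*|=O(|s|)$ as $s\to0$, the total number of iterations is $O(\epsilon^{-\rho})$.*

**Proof** For $s=\Lambda,\Lambda/2,\Lambda/4,\dots$, run the algorithm on $F$ and on $F+2sI$, with tolerance $s$ and the frame of Theorem 1(i). The first run returns $z^-$ with $\gamma(s)\le\langle c,z^-\rangle\le\gamma^*$. For small $s$, the second returns $z^+$ with $F(z^+)\preceq-sI$ and $\langle c,z^+\rangle\le\gamma(-2s)$. Stop once $\langle c,z^+-z^-\rangle\le\epsilon$.

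As $s\downarrow0$, we have $\gamma(s)\to\gamma^*$ by compactness and $\gamma(-2s)\to\gamma^\circ$ by definition. So the process stops. Under the additional hypothesis, the last $s$ is at least a constant multiple of $\epsilon$ for small $\epsilon$. The bounds of Theorem 2(i) then sum to $O(\epsilon^{-\rho})$. □

## 4 Feasibility problems and lower bounds

Feasibility of (2)–(3) is decided by the sign of

$$t^*=\min_{z\in K}\lambda_{\max}(F(z)).$$

To compute $t^*$, let $\beta(M)$ be the least $t$ such that (8) and $A(z)+\sum_iL_i(w_i)\preceq tI$ are solvable. In Step 2, stop when $\lambda_{\max}(F(z(M)))\le\beta(M)+\epsilon$. The proof of Theorem 2 applies unchanged. We obtain an $\epsilon$-optimal point within the bounds (6), with no regularity assumption.

We now show that the exponent cannot be lowered. Call a set $C\subset K$ *discardable* if the convex hull of $F(C)$ contains no negative semidefinite matrix. A relaxation that replaces the graph of $Q$ over $C$ by a convex superset can be infeasible only if $C$ is discardable. This covers (14) and the relaxations of [8, 21].

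The Strong Exponential Time Hypothesis (SETH) [15] states that there is no $\delta'>0$ such that, for every fixed clause width, satisfiability in $n$ variables can be decided in time $O(2^{(1-\delta')n})$.

**Theorem 3** *Fix an integer $k\ge1$ and $0<\delta<k$. Consider BMIs with $N_1=\rho=k$, $\Lambda=1$ and $K=[0,1]^k\times Y$, where $Y$ is a polytope.*

*(i) For a sequence $\epsilon\to0$ there are such BMIs, of dimensions polynomial in $\log(1/\epsilon)$ and with $t^*>\epsilon$, for which every cover of $K$ by discardable sets has at least $\epsilon^{-(k-\delta)}$ members.*

*(ii) Under SETH, no algorithm distinguishes $t^*\le0$ from $t^*>\epsilon$ for rational data in time $\epsilon^{-(k-\delta)}$ times a polynomial in the input length. This holds even for diagonal $F$.*

The proof stores many digits in one real variable, an idea used for NP-hardness in [19]. Here each digit must cost only a constant factor in accuracy beyond the size of the base. The counting by midpoints in (i) is similar to that in [4].

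**Proof** Choose an integer $\ell$ with $(1-\delta/k)(1+5/\ell)=1-\delta'<1$. For $J\ge1$ put

$$b=2^\ell,\qquad\omega=\frac1{4b},\qquad n=kJ\ell,\qquad\epsilon=\frac1{8nb\,(20b)^J}.$$

Since $20<2^5$,

$$\epsilon^{-(k-\delta)}\le(8nb)^k\,2^{(1-\delta')n}. \tag{15}$$

*The encoding.* Take one scalar $x\in[0,1]$. For $1\le j\le J$, take a probability vector $y^j$ indexed by $a\in\{0,\dots,b-1\}$. For $i<j$, take a nonnegative matrix $(y^{ij}_{\alpha a})$ with row sums $y^i_\alpha$ and column sums $y^j_a$. Define

$$g_{ja}=xy^j_a-\omega^jay^j_a-\sum_{i<j}\omega^i\sum_\alpha\alpha\,y^{ij}_{\alpha a},$$

and place on the diagonal of $F$ the entries

$$\pm g_{ja}-\tfrac14\omega^jy^j_a. \tag{16}$$

Each digit string $(d_1,\dots,d_J)$ defines a *code point*, at which $x=\sum_j\omega^jd_j$ and the $y^j,y^{ij}$ are the corresponding indicators. All entries (16) are nonpositive there, because $\sum_{i>j}\omega^id_i\le\omega^j/4$.

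Conversely, suppose all entries (16) are at most $\epsilon$. Define digits recursively, taking for $d_j$ a digit nearest to $r_j=\omega^{-j}(x-\sum_{i<j}\omega^id_i)$. Put $e_j=\sum_a|a-d_j|\,y^j_a$. The column sums give

$$g_{ja}=\omega^j(r_j-a)y^j_a-\sum_{i<j}\omega^i\sum_\alpha(\alpha-d_i)y^{ij}_{\alpha a},$$

and hence

$$\omega^j\big(|r_j-a|-\tfrac14\big)y^j_a\le\epsilon+\sum_{i<j}\omega^i\sum_\alpha|\alpha-d_i|\,y^{ij}_{\alpha a}.$$

For $a\ne d_j$ we have $|r_j-a|\ge|a-d_j|/2$, so $|r_j-a|-\frac14\ge|a-d_j|/4$. Summing over these $a$ and using the row sums, we obtain

$$\omega^je_j\le4\Big(b\epsilon+\sum_{i<j}\omega^ie_i\Big).$$

By induction $b\epsilon+\sum_{i\le j}\omega^ie_i\le5^jb\epsilon$. Therefore $e_j\le(20b)^Jb\epsilon=1/(8n)$ for all $j$.

Take $k$ independent copies of this construction. Eliminate the linear equations on $y$, so that $K$ has interior points. Each bilinear entry is, up to sign and affine terms, a product of two independent quantities ranging over $[0,1]$. Thus $\Lambda=1$. The sum of one such entry from each copy is a bilinear form of rank $k$, so $\rho=k$.

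The $kJ$ digits carry $n$ bits. For each bit, let $v_s$ be the total weight, in the relevant vector $y^j$, of the digits in which that bit is 1. Then $v\in R^n$ is affine in $y$, and the $2^n$ code points give all vectors of $\{0,1\}^n$. We have shown that, whenever all entries (16) are at most $\epsilon$,

$$\|v-\bar v\|_\infty\le1/(8n)\quad\text{for some }\bar v\in\{0,1\}^n. \tag{17}$$

*Part (i).* Let $u=v-\frac12(1,\dots,1)'$ and $r_0=\sqrt{n-1}/2$. Append to $F$ the affine block

$$\begin{bmatrix}-r_0&u'\\u&-r_0I\end{bmatrix},$$

whose largest eigenvalue is $\|u\|-r_0$. Under (17), this is at least

$$\frac{\sqrt n-\sqrt{n-1}}2-\frac1{8\sqrt n}>\frac1{8\sqrt n}>\epsilon .$$

Hence $t^*>\epsilon$. At the midpoint of two distinct code points, some coordinate of $u$ is zero, so $\|u\|\le r_0$. The average of the values of $F$ at these two code points is therefore negative semidefinite. Consequently a discardable set contains at most one code point, and a cover needs at least $2^n$ sets. By (15), this exceeds $\epsilon^{-(k-\delta)}$ for large $J$.

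*Part (ii).* Given a formula in conjunctive normal form, add dummy variables so that the number $n$ of variables is a multiple of $k\ell$. We may assume that no variable occurs twice in a clause. Represent literals by $v_s$ or $1-v_s$. For each clause, append to (16) the diagonal entry equal to 1 minus the sum of its literals.

If the formula is satisfiable, a code point gives $t^*\le0$. If $t^*\le\epsilon$, the vector $\bar v$ in (17) satisfies the formula, because a false clause would give an entry at least $7/8$. The construction takes polynomial time. By (15), the supposed algorithm would decide satisfiability in time $2^{(1-\delta')n}$ times a polynomial, contradicting SETH. □

When $F$ is diagonal and $K$ is a polytope, (14) is a linear program. For rational data and fixed $\rho$, Theorem 2(i) then gives running time $(\Lambda/\epsilon)^\rho$ times a polynomial in the input length. So the exponents in Theorem 2(i) and Theorem 3(ii) match.

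## 5 Examples

### 5.1 Rank two with many variables in both groups

Let $x=(x^1,x^2)$ and $y=(y^1,y^2)$, with each of the four blocks in $[-1,1]^n$. Let $s_1,s_2,t_1,t_2$ be the means of the coordinates of these blocks, in that order. For $0<\epsilon\le1$, let $F$ be diagonal with entries

$$\pm t_1,\qquad\pm s_2,\qquad4\epsilon-s_1t_1-s_2t_2,\qquad s_2y_j-1,\qquad t_1x_i-1\qquad(1\le i,j\le2n).$$

Here $N_1=N_2=2n$. The graph of products has a perfect matching, so its vertex cover number is also $2n$. The last two families of entries show that $2n$ forms are still needed if only forms in $x$, or only forms in $y$, may be fixed.

However, $Q$ vanishes on $\{s_2=t_1=0\}$ and has an entry of rank two. So $\rho=2$. Also $\Lambda=8$, and the first five entries give $t^*\ge4\epsilon/3$. By Theorem 2(i), our algorithm proves infeasibility within $(96/\epsilon)^2$ iterations, for every $n$.

Now branch on $x$ alone, as in [21]. Let $M$ be a rectangle that meets $\{x^2=0\}$, with projection $[p,q]$ onto the $x^1$-space. Average $F$ over the two points

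$$(x^1,x^2,y^1,y^2)=(q,0,\mathbf 1,0)\quad\text{and}\quad(p,0,-\mathbf 1,0).$$

The result is negative semidefinite unless the mean of the $q_i-p_i$ is less than $8\epsilon$. So $M$ can be discarded only if $[p,q]$ has volume less than $(8\epsilon)^n$. More than $(4\epsilon)^{-n}$ rectangles are therefore needed. By symmetry, the same holds for branching on $y$ alone.

### 5.2 Full rank with decaying coefficients

Let $K=[-1,1]^{N_1}\times Y$ and $Q(z)=\sum_i2^{-i}x_iC_i(y)$, where the $C_i$ are linear and $\|C_i\|\le1$ on $Y-Y$. Here $\rho$ can be as large as $N_1$.

By (9), the forms $x_i$ with $h_i=2^{i/2}\epsilon$ give an $\epsilon$-frame. Hence $\nu(\epsilon)\le\exp(O(\log^2(2/\epsilon)))$ for $\epsilon\le1$. For $\epsilon\le\min\{1,\Lambda\}$, Theorem 2(ii) then gives $\exp(O(\log^2(Nm/\epsilon)))$ iterations. This bound holds in whatever affine coordinates the problem is presented, and the algorithm does not need to know the decomposition.

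### 5.3 Strict inequalities

Take $x\in[1,2]^2$, $y\in[-1,1]$, the zero objective, and

$$F=\operatorname{diag}(\zeta-\zeta y,\ -\zeta-\zeta y),\qquad\zeta=x_1-x_2 .$$

Then $\lambda_{\max}(F)=|\zeta|-\zeta y\ge0$, so $\gamma^*=0$ and $\gamma^\circ=+\infty$.

Every finite partition of $[1,2]^2$ into rectangles has a member containing a square $[s,s+h]^2$ with $h>0$. The values of $F$ at $(s+h,s,1)$ and $(s,s+h,-1)$ average to $-hI$. The strict relaxation of [21] is therefore feasible on that member, while no finite upper bound is ever found. So the algorithm of [21] does not stop, and its termination theorem needs an additional hypothesis, such as the one in Corollary 1.

## 6 Concluding remarks

The noncommutative rank is the least number of linear forms whose values make a bilinear matrix function convex. It is also the exact exponent for enclosing the bilinear term in convex pieces, and the worst-case exponent of BB methods based on such enclosures. When the rank is large, the scaling iteration (13) still finds a grid that is nearly optimal in the sense of Theorem 1(ii).

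The proofs of Theorem 1(ii) and Theorem 2(ii) use only that $Q$ is quadratic, since $\nu$ is finite for any quadratic map on a compact set. They therefore apply to quadratic matrix inequalities as well. We have not tried to optimize the factor $2^{14}N^8\sqrt m$, and we count LMI problems and steps of (13) in exact arithmetic.
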